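# The Oracle Is Worth a Constant: Frequency Estimation in Random-Order Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented frequency estimators reserve exact counters for the elements that an oracle predicts to be most frequent. Schmierer and Bercea asked whether a single pass can replace this oracle, and proved that on Zipfian data a logarithmic factor more memory suffices. We answer the question for *every* frequency vector, provided that the stream arrives in random order. We give a deterministic one-pass algorithm, *DutchAuction*, that uses $(1+\varepsilon)B+O(1)$ words. Its expected weighted error exceeds that of $B$ words of exact counters with perfect predictions by at most an additive constant depending only on $\varepsilon$. We also analyze RAP, a practical variant of SpaceSaving with randomized admission, and show that with $O(B/\varepsilon)$ words it is within a factor $1+\varepsilon$ of the same benchmark. For counter-based algorithms, both the additive constant and the factor $1/\varepsilon$ are necessary. In worst-case order, no algorithm with sublinear memory achieves either guarantee.

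## 1 Introduction

A frequency estimator reads a stream of $N$ elements from $[n]$, keeps a small summary, and then estimates the number of occurrences $f_i$ of any element $i$. The main difficulty is deciding which elements deserve a counter before their frequencies are known.

Hsu et al. [2] proposed to leave this decision to a learned *heavy-hitter oracle*, and a sequence of improved algorithms followed [3, 4]. Schmierer and Bercea [1] observed that a very simple rule attains the error bounds of these algorithms: count the predicted top $k$ elements exactly and answer zero for all others. They call this rule the *Trivial Alternative*.

**The value of the oracle.** This observation gives a concrete meaning to the question of whether the oracle is needed. Can one pass without predictions match the Trivial Alternative with perfect predictions?

For $f_i\propto 1/i$, Schmierer and Bercea match its error up to a constant factor, using $O(B\log B)$ words in place of $B$. Their experiments suggest much more. SpaceR, a version of SpaceSaving with randomized admission, performs on par with the perfect oracle at the same budget. They leave open both the analysis of randomized admission policies and the case of less skewed data.

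**Our contributions.** We drop all assumptions on the frequencies and assume only that the arrival order is random. This includes i.i.d. samples from any distribution.

- We introduce DutchAuction, which matches the perfect oracle with leading constant one in the error and $1+\varepsilon$ in the memory. The remaining additive error is independent of $N$, $n$, $B$ and the frequencies (Theorem 4.1).
- We prove that the Randomized Admission Policy (RAP) of Ben Basat et al. [7] has expected error $O(\Delta^2/f_i)$ on element $i$, where $\Delta$ is the usual error scale of a CountSketch of comparable size. Hence RAP matches the oracle within a factor $1+\varepsilon$ using $O(B/\varepsilon)$ words (Theorem 5.1 and Corollary 5.2).
- We show that counter-based algorithms can avoid neither the additive constant nor the factor $1/\varepsilon$, and that some assumption on the order is necessary (Section 6).

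**Paper outline.** Section 2 fixes the model and Section 3 reviews earlier work. Sections 4 and 5 present the two upper bounds, Section 6 gives the lower bounds, and Section 7 concludes. The main proofs are in Appendices A–C.

## 2 Preliminaries

**The frequency estimation problem.** An adversary fixes nonnegative integer frequencies with sum $N$. The stream is a uniformly random ordering of the resulting multiset. Our algorithms know neither the frequencies nor $N$. A word holds an element or an integer of $O(\log(nN/\varepsilon))$ bits.

**Notation.** For the analysis we label the elements so that $f_1\ge f_2\ge\cdots$, and pad this sequence with zeros. We write $q_i=f_i/N$. The vector $f_{-k}$ is $f$ with its $k$ largest entries removed.

**Estimation error.** As in [1–4], the weighted error of estimates $\hat f$ is
$$\mathrm{Err}=\sum_i q_i\,|\hat f_i-f_i|.$$

**The Trivial Alternative.** With perfect predictions, this algorithm stores $k$ keys and $k$ counters, or $B=2k$ words. Its weighted error is exactly
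$$\mathrm{TA}_k=\|f_{-k}\|_2^2/N .$$
For $f_i\propto1/i$ and $k\le n/2$, this is $\Theta(N/(B\log^2 n))$.

**Randomized admission.** SpaceSaving [6] has $m$ slots, initially empty and with counter zero. A copy of a tracked element increments that element's counter, which we call a *hit*. An untracked element is *admitted*: it replaces the key in a slot with minimum counter $c$, and that counter becomes $c+1$.

SpaceR [1] admits only with a fixed probability $p$, and RAP [7] admits with probability $1/(c+1)$. Ties may be broken by any rule that depends only on the past. The *raw estimate* of a tracked element is its counter. Its *net estimate* is the counter minus the value $c$ inherited at admission, and never exceeds its frequency. Untracked elements have estimate zero.

## 3 Related work

CountSketch [5] with $O(k)$ counters estimates each frequency to within $\|f_{-k}\|_2/\sqrt k$ with constant probability. SpaceSaving has error $\|f_{-k}\|_1/k$ with $O(k)$ counters [13]. Neither bound decreases with $f_i$, so neither gives weighted error $O(\mathrm{TA}_k)$ in general.

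**The learned approach.** The comparisons between learned and classical algorithms in [1–4] are made for Zipfian frequencies and up to constant factors. They hold in every arrival order, so their assumptions are incomparable to ours. Table 1 summarizes the bounds.

| Algorithm | Words | Expected weighted error | Frequencies | Order | Predictions? |
|---|---|---|---|---|---|
| Learned CountSketch++ [3] | $B$ | $O(\mathrm{TA}_k)$ | $\propto 1/i$ | any | yes |
| Trivial Alternative [1] | $B$ | $\mathrm{TA}_k$ | any | any | yes |
| CountSketch++ [1, 3] | $O(B\log B)$ | $O(\mathrm{TA}_k)$ | $\propto 1/i$ | any | no |
| DutchAuction (Theorem 4.1) | $(1+\varepsilon)B+O(1)$ | $\mathrm{TA}_k+O_\varepsilon(1)$ | any | random | no |
| RAP (Corollary 5.2) | $O(B/\varepsilon)$ | $(1+\varepsilon)\mathrm{TA}_k$ | any | random | no |

*Table 1: Upper bounds for $B=2k$. The CountSketch++ rows assume $\log n\le B\le n$.*

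**Random-order streams.** The closest predecessor of DutchAuction is due to Demaine, López-Ortiz and Munro [8]. They sample and count candidates in rounds, and with $m$ counters they identify top elements down to frequency roughly $\sqrt{N/m}$. They show that this threshold is optimal up to a logarithmic factor. Braverman, Garg and Woodruff [9] find $\ell_2$ heavy hitters in random order in optimal space for a range of parameters, and Velusamy and Yu [10] extend this to partially random order. These results concern identification. To match $\mathrm{TA}_k$, one must also find each element early, at a time that depends on its own frequency, and waste almost no counters.

We borrow the use of sampling rounds from [8]. Quickly dropping weak candidates is the idea behind pick-and-drop sampling [11]. Tests of geometrically growing length appear in [10] and in the streaming coin-tossing algorithms of Assadi and Wang [12].

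**Randomized admission.** Admitting an element by a coin toss and then counting it goes back to Sample and Hold [14]. Ben Basat et al. [7] bound the overestimation of RAP, and analyze top-$k$ identification by randomized admission on i.i.d. Zipfian streams. We are not aware of an earlier $\ell_2$ tail guarantee for RAP.

## 4 DutchAuction

The algorithm builds the table of the Trivial Alternative online. It maintains a *price*, which is a threshold on relative frequency, and lowers it slowly. An element that proves to occur above the current price receives a counter permanently. Elements therefore enter the table in approximately decreasing order of frequency, and no eviction is needed.

**The algorithm.** Given $k\ge1$ and $\varepsilon\in(0,1]$, set
$$s=\lceil\varepsilon k\rceil,\qquad K=k+2s,\qquad \gamma=\varepsilon/100,\qquad A=\ln(1/\gamma),\qquad L=100A/\gamma^2 .$$
The table holds $K$ keys with their counters. In addition there are $s$ *scouts*, each of which tests one candidate at a time. Round $r=0,1,\dots$ has price $\theta_r=e^{-\gamma r}$ and parameters
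$$d_r=\lceil A/\theta_r\rceil,\qquad w_r=\lceil L/\theta_r\rceil,\qquad z_r=\max\{1,1/(s\theta_r)\},\qquad U_r=\lceil\log_8 z_r\rceil .$$

A *test* of $x$ in round $r$ consists of checks $u=0,\dots,U_r$. Check $u$ passes if the first $8^uw_r$ positions after the start of the test contain at least
$$(1+\gamma2^{-u})\,\theta_r\,8^uw_r$$
copies of $x$. The test ends at its first failed check, and succeeds if all checks pass.

> **Algorithm 1: DutchAuction update for element $x$**
>
> 1. If $x$ is in the table, increment its counter. If the table is full, the auction is *closed*; skip the remaining steps.
> 2. If a scout is idle and this round has made fewer than $d_r$ draws, *draw* $x$. Unless $x$ is in the table or under test, an idle scout starts testing it from the next position.
> 3. Feed $x$ to the tests started earlier. If one succeeds, insert its candidate into the table with counter zero.
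> 4. If $d_r$ draws have been made and all scouts are idle, start round $r+1$.
>
> A query returns the element's counter in the table, or zero if it has none.

**Theorem 4.1.** *DutchAuction uses $2k+O(\varepsilon k+1)$ words and never overestimates. For every frequency vector in random order,*
$$\mathbb E[\mathrm{Err}]\le \mathrm{TA}_k+O\big(\varepsilon^{-6}\log(2/\varepsilon)\big).$$

The proof is in Appendix A. Rescaling $\varepsilon$ gives the space bound in Table 1. We have not optimized the dependence on $\varepsilon$, and the constants are too large for direct practical use.

**The checks.** Each check demands a slightly lower rate than the one before. Whatever its frequency, a candidate is therefore unlikely to pass a long check and then fail the next. The expected time wasted on a test is $O(w_r)$, although a successful test can take far longer. This keeps logarithmic factors in $N$ out of the additive error.

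For Zipfian data of any skew, the theorem compares the two approaches at equal memory.

**Corollary 4.2.** *Fix $\alpha\ge0$ and let $f_i\propto i^{-\alpha}$, up to constant factors. Let $\varepsilon\le1/4$ and $C/\varepsilon\le k\le n/2$, where $C$ is a large constant. In random order and within $2k$ words, DutchAuction has expected weighted error at most $(1+O_\alpha(\varepsilon))\mathrm{TA}_k+O_\varepsilon(1)$.*

*Proof.* Run the algorithm with $k_0=\lfloor(1-\varepsilon)k\rfloor$ and a small constant multiple of $\varepsilon$. We have $\mathrm{TA}_{k_0}-\mathrm{TA}_k\le(k-k_0)f_{k_0}^2/N$ and $\mathrm{TA}_k\ge kf_{2k}^2/N$, while $f_{k_0}/f_{2k}=O_\alpha(1)$. ∎

The theorem also shows that one can compete with the best $k$-sparse approximation of any distribution at the parametric rate, in barely more memory than that approximation occupies.

**Corollary 4.3.** *On $N$ i.i.d. samples from any distribution $\pi$ on $[n]$, the estimate $\hat\pi=\hat f/N$ of DutchAuction satisfies*
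$$\big(\mathbb E\|\hat\pi-\pi\|_2^2\big)^{1/2}\le\|\pi_{-k}\|_2+O_\varepsilon(N^{-1/2}).$$

*Proof.* Given $f$, the order is uniformly random. Since $0\le\hat f\le f$, we have $\|f-\hat f\|_2^2\le N\cdot\mathrm{Err}$. Hence
$$\mathbb E\|f-\hat f\|_2^2\le\mathbb E\|f_{-k}\|_2^2+O_\varepsilon(N)\le N^2\|\pi_{-k}\|_2^2+O_\varepsilon(N).$$
Now use $\mathbb E\|f/N-\pi\|_2^2\le1/N$ and the triangle inequality. ∎

## 5 Randomized admission matches the oracle

If a constant factor more memory is acceptable, an existing algorithm suffices and the additive term disappears. RAP differs from SpaceR only in that its admission probability decreases as the minimum counter grows.

**Theorem 5.1.** *Run RAP with $24k$ slots on any frequency vector in random order, and let $\Delta=\|f_{-k}\|_2/\sqrt k$. For every element with $f_i>0$, both the raw and the net estimate satisfy*
$$\mathbb E|\hat f_i-f_i|=O(\Delta^2/f_i).$$

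The proof is in Appendix B. The net estimate also has error at most $f_i$. Its expected error is thus $O(\Delta)$ for every element, which is the CountSketch scale, and it is much smaller for heavy elements. An element with $f_i\gg\Delta^2$ is counted exactly with probability close to one.

**Corollary 5.2.** *For $\varepsilon\in(0,1]$, RAP with $O(k/\varepsilon)$ slots and net estimates satisfies $\mathbb E[\mathrm{Err}]\le(1+\varepsilon)\mathrm{TA}_k$ for every frequency vector in random order.*

*Proof.* Apply Theorem 5.1 with $\lceil Ck/\varepsilon\rceil$ in place of $k$. For a large constant $C$, each $i\le k$ contributes at most $\varepsilon\,\mathrm{TA}_k/k$ in expectation. Each $i>k$ contributes at most $f_i^2/N$. ∎

## 6 Limits of removing the oracle

Call an algorithm *counter-based with $m$ keys* if it satisfies three conditions:

- It stores at most $m$ keys, each copied from the stream on arrival.
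- It inspects an arriving element only by testing equality with the stored keys.
- It answers zero for elements that are not stored at the end.

Its other memory is unrestricted. DutchAuction, SpaceSaving, SpaceR and RAP all have this form.

**Theorem 6.1.** *For every $k$ and $m$, there is a frequency vector with $\mathrm{TA}_k\le1$ on which every counter-based algorithm with $m$ keys has, in random order,*
$$\mathbb E[\mathrm{Err}]\ge\mathrm{TA}_k+\frac{k}{64m}.$$

So $O(k)$ keys force an additive constant, and a factor $1+\varepsilon$ requires $\Omega(k/\varepsilon)$ keys. The next bound applies to all algorithms.

**Proposition 6.2.** *Let $a,b\ge1$ be constants. A one-pass algorithm with $\mathbb E[\mathrm{Err}]\le a\,\mathrm{TA}_1+b$ for all frequency vectors and all arrival orders needs $\Omega(n)$ bits.*

Both proofs are in Appendix C.

## 7 Conclusion

In random order, the accuracy that the Trivial Alternative obtains from perfect predictions can be recovered from the stream itself, whatever the frequencies. The cost is an $\varepsilon$ fraction of the memory and a constant additive error. With a constant factor more memory, randomized admission already suffices.

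Several questions remain. The best dependence on $\varepsilon$ in Theorem 4.1 is open. Theorem 6.1 does not cover hashing, which is known to save logarithmic factors in detecting a single planted element [15] and might reduce the additive term. Finally, our analysis of randomized admission uses the probability $1/(c+1)$, and does not cover the fixed probability $1/k$ used by SpaceR.

## A Analysis of DutchAuction

We prove Theorem 4.1. The table takes $2K$ words. Each scout stores a key, a start time and a count, and the remaining state is $O(1)$ words. This gives the space bound.

Since $\hat f\le f$, we have $\mathrm{Err}=N\sum_jq_j^2-\sum_jq_j\hat f_j$. It therefore suffices to show
$$\mathbb E\sum_jq_j\hat f_j\ \ge\ N\sum_{i\le k}q_i^2-O(L/\gamma^4). \tag{1}$$
We may assume $N\ge1/\gamma$, because $\mathrm{Err}\le N$.

**Proof intuition.** Ignoring factors that depend on $\varepsilon$, the price reaches $q_i$ after $1/q_i+1/(kq_i^2)$ steps. Each step of delay costs $q_i^2$ in weighted error, so the delays cost $\sum_{i\le k}(q_i+1/k)=O(1)$ in total. The auction also makes mistakes in selection, mostly near its closing price. The extra table entries pay for these.

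### A.1 Truncating the auction

Let $H=\lfloor\gamma N\rfloor\ge\gamma N/2$. Let $\ell_r=8^{U_r}w_r\le16Lz_r/\theta_r$ be the length of a successful test.

For the analysis, we stop the auction at time $H$, and let any round with $\ell_r>N/2$ idle until then. The table keeps counting. This only removes entries from the final table, so it can only increase the error. Every test that is started now fits within the stream. We define its outcome and duration as if it were never interrupted.

The auction *halts* when it closes or reaches time $H$. Let $\tau_r$ be the time at which round $r$ ends. The round in which the auction halts, and all later rounds, end at the halting time.

Let $f_i(t)$ count the copies of $i$ in the first $t$ positions, and let
$$\rho_i(t)=\frac{f_i-f_i(t)}{N-t}$$
be its remaining rate. Call $i$ *depleted* once $f_i(t)>3\gamma f_i$. For $t\le H$,
$$\rho_i(t)\le e^{2\gamma}q_i,\qquad\text{and}\qquad\rho_i(t)\ge e^{-5\gamma}q_i\ \text{ unless $i$ is depleted}. \tag{2}$$

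Put $Z_i=\max_{0\le t\le H}(f_i(t)-2q_it)$. By (2), we have $1+(e-1)\rho_i(t)\le e^{2q_i}$, so $\exp(f_i(t)-2q_it)$ is a supermartingale up to time $H$. The maximal inequality gives $\Pr[Z_i\ge y]\le e^{-y}$. Hence
$$\mathbb E\sum_iq_iZ_i\le1,\qquad\text{and}\qquad Z_i>\gamma f_i\ \text{ if $i$ is depleted by time $H$}. \tag{3}$$

### A.2 Tests and rounds

Chernoff bounds hold for hypergeometric variables [16]. We use the following forms, where $0\le y\le\mu$ and $\nu\ge\mu$.

- If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu-y]\le e^{-y^2/(3\mu)}$.
- If $\mathbb EX\le\mu$, then $\Pr[X\ge\mu+y]\le e^{-y^2/(3\mu)}$ and $\Pr[X\ge\nu]\le e^{\nu-\mu}(\mu/\nu)^\nu$.

**Lemma A.1.** *Condition on the stream up to a draw that starts a test in round $r$. Let $\rho$ be the remaining rate of the candidate.*

*(a) If $\rho\ge e^{2\gamma}\theta_r$, the test fails with probability at most $\gamma$.*

*(b) If $\rho\le e^{-j\gamma}\theta_r$ with $j\ge1$, it succeeds with probability at most $e^{-2jAz_r}$.*

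*(c) For every $\rho$, we have $\mathbb E[\text{duration}\cdot\mathbf 1_{\text{test fails}}]\le2w_r$.*

*Proof.* Write $\nu_u=\theta_r8^uw_r\ge8^uL$. The count at check $u$ is hypergeometric with mean $(\rho/\theta_r)\nu_u$.

(a) Take $\mu=(1+2\gamma)\nu_u$ and $y=\gamma\nu_u$. Check $u$ fails with probability at most $e^{-\gamma^2\nu_u/6}\le e^{-16A8^u}$. These terms sum to at most $\gamma$.

(b) The function $\psi(x)=x-1+e^{-x}$ is convex, with $\psi(0)=0$ and $\psi(\gamma)\ge\gamma^2/3$. The last check therefore passes with probability at most
$$\exp(-\nu_{U_r}\psi(j\gamma))\le\exp(-z_rLj\gamma^2/3)\le e^{-2jAz_r}.$$

(c) Consider the event of passing check $u$ and failing check $u+1$. If $\rho\le(1+\frac34\gamma2^{-u})\theta_r$, apply the upper tail bound to check $u$. Otherwise, apply the lower tail bound to check $u+1$. In both cases take $\mu=(1+\frac34\gamma2^{-u})\nu$ and $y=\frac14\gamma2^{-u}\nu$, with $\nu=\nu_u$ or $\nu=\nu_{u+1}$ respectively. The event has probability at most
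$$\exp(-\gamma^24^{-u}\nu_u/96)\le\gamma^{2^u}.$$
The expectation in (c) is thus at most $w_r\big(1+\sum_{u\ge0}8^{u+1}\gamma^{2^u}\big)\le2w_r$. ∎

**Lemma A.2.** *Given the stream up to its start, round $r$ has expected duration at most $h_r=C_0Lz_r/(\gamma\theta_r)$, for an absolute constant $C_0$.*

*Proof.* An idling round lasts at most $H\le\ell_r$ steps. In any other round, each step is a draw, or begins with all scouts busy, or follows the last draw. There are at most $d_r$ steps of the first kind and $\ell_r$ of the third.

At most $K+s$ tests are successful, including interrupted ones. By Lemma A.1(c), the failing tests have expected total duration at most $2d_rw_r$. The expected duration of the round is therefore at most
$$d_r+\frac{2d_rw_r+(K+s)\ell_r}{s}+\ell_r .$$
The claim follows from $d_rw_r/s\le4ALz_r/\theta_r$, $A\le1/\gamma$ and $(K+s)/s\le1/\gamma$. ∎

From now on, let $\delta=2\gamma$.

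**Lemma A.3.** *Suppose that $\theta_r\ge e^{(j+2)\gamma}a$ for an integer $j\ge1$. Then the expected number of elements $x$ with $q_x\le a$ that are inserted in rounds $0,\dots,r$ is at most $s\delta^j$.*

*Proof.* Consider round $r-v$ and write $z=z_{r-v}$. This round makes at most $2Asz$ draws. By (2) and Lemma A.1(b), each draw inserts such an element with probability at most $e^{-2(j+v)Az}$. Since $2Aze^{-Az}\le1$, the round contributes at most $s\gamma^{j+v}$. Sum over $v\ge0$. ∎

For $q_i>0$, let $r_i$ be the first round with price at most $e^{-7\gamma}q_i$, so that
$$e^{-8\gamma}q_i<\theta_{r_i}\le e^{-7\gamma}q_i. \tag{4}$$
Let $R_i$ be the first round at whose end $i$ is in the table, or $i$ is depleted, or the auction has halted.

**Lemma A.4.** *For every integer $j\ge0$, we have $\Pr[R_i\ge r_i+j]\le\delta^j$. Moreover, both $q_i^2\,\mathbb E\tau_{R_i}$ and $q_i^2\,\mathbb E\tau_{r_i}$ are $O\big(L\gamma^{-2}(q_i+1/s)\big)$.*

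*Proof.* Condition on the start of a round $r\ge r_i$ with $R_i\ge r$. Until $i$ is depleted, its remaining rate is at least $e^{2\gamma}\theta_r$, by (2) and (4).

Whether a step is a draw is determined before its element is read. So the probability that all $d_r$ draws are made with $i$ undepleted, and all miss $i$, is at most $(1-\theta_r)^{d_r}\le\gamma$. The first draw of $i$ in the round starts a test. If $i$ is then undepleted, this test fails with probability at most $\gamma$. Hence $R_i>r$ has conditional probability at most $\delta$, which proves the first claim.

The event $R_i\ge r$ is determined at the start of round $r$, and $e^\gamma\le h_{r+1}/h_r\le e^{2\gamma}$. By Lemma A.2, both expected times are at most
$$\sum_{r\le r_i}h_r+\sum_{j\ge1}\delta^jh_{r_i+j}=O(h_{r_i}/\gamma).$$
Finally, (4) gives $h_{r_i}=O\big(L\gamma^{-1}(1/q_i+1/(sq_i^2))\big)$. ∎

### A.3 Proof of Theorem 4.1

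Set
$$k'=k+s,\qquad\lambda=q_{k'},\qquad\lambda_\pm=e^{\pm11\gamma}\lambda,\qquad r^*=r_{k'},$$
with $r^*=\infty$ if $\lambda=0$. Call an element $i\le k'$ with $q_i>0$ *late* if it is depleted by time $H$ or if $\tau_{R_i}=H$. Let $M$ consist of the late elements, together with all elements $j$ with $q_j\ge\lambda_-$ that are inserted by the end of round $r^*$. The definitions give the following fact.

> $(\ast)$ If $i\le k'$, $q_i>0$, $R_i\le r^*$, and the auction has not closed by the end of round $R_i$, then $i\in M$.

**Step 1: the cost of delay.** We show that
$$\mathbb E\sum_jq_j\hat f_j\ge N\,\mathbb E\sum_{j\in M}q_j^2-O(L/\gamma^4). \tag{5}$$
An element $j$ inserted at time $t$ has $\hat f_j\ge f_j-2q_jt-Z_j$. Every $i\in M$ with $i\le k'$ satisfies
$$Nq_i^2-q_i\hat f_i\le\big(q_iZ_i+2q_i^2\tau_{R_i}\big)/\gamma .$$
Indeed, if $i$ is not late, then it is inserted by time $\tau_{R_i}$. If it is late, the right-hand side is at least $Nq_i^2$, by (3) or by $H\ge\gamma N/2$.

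There are at most $K$ elements $j>k'$ in $M$, and none if $\lambda=0$. Each satisfies
$$Nq_j^2-q_j\hat f_j\le q_jZ_j+2\lambda^2\tau_{r^*}.$$
Sum these bounds and apply (3) and Lemma A.4. Since $K\lambda\le2$ and $K/s\le1/\gamma$, the expected total is at most
$$\frac1\gamma+O\Big(\frac L{\gamma^3}\Big)\Big(1+\frac{k'}s\Big)+O\Big(\frac L{\gamma^2}\Big)\Big(K\lambda+\frac Ks\Big)=O(L/\gamma^4).$$
This proves (5). To obtain (1), it remains to show
$$\mathbb E\sum_{j\in M}q_j^2\ge\sum_{i\le k}q_i^2. \tag{6}$$
If $\lambda=0$, the auction never closes and (6) follows from $(\ast)$. So assume $\lambda>0$.

**Step 2: $M$ is large.** Let $Y_1$ count the elements with $q_j<\lambda_-$ inserted by the end of round $r^*$. Let $Y_2$ count the elements $i\le k'$ with $R_i>r^*$.

Since $\theta_{r^*}>e^{3\gamma}\lambda_-$, Lemma A.3 gives $\mathbb EY_1\le\delta s$. Since $r_i\le r^*$ for $i\le k'$, Lemma A.4 gives $\mathbb EY_2\le\delta k'$.

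If the auction closes by the end of round $r^*$, then $|M|\ge K-Y_1$. Otherwise $|M|\ge k'-Y_2$, by $(\ast)$. Therefore
$$\mathbb E|M|\ge k+s-\delta K. \tag{7}$$

**Step 3: $M$ contains the clear winners.** We claim that for every $i\le k$,
$$(q_i^2-\lambda_+^2)^+\,\Pr[i\notin M]\le3\delta\lambda^2. \tag{8}$$
Let $D=r^*-r_i$. By (4), we have $q_i\le e^{(D+1)\gamma}\lambda$, so (8) is trivial for $D\le10$.

Otherwise, put $j=\lfloor(D-9)/2\rfloor\ge1$ and $r=r_i+j-1\le r^*$. Then
$$\theta_r\ge e^{(D-j-7)\gamma}\lambda\ge e^{(j+2)\gamma}\lambda .$$
Closing the auction requires inserting at least $s$ elements of rank greater than $k'$. By Lemma A.3 and Markov's inequality, this happens by the end of round $r$ with probability at most $\delta^j$. Also, $\Pr[R_i>r]\le\delta^j$.

By $(\ast)$, we get $\Pr[i\notin M]\le2\delta^j$. As $D\le2j+10$ and $\gamma\le1/100$,
$$q_i^2\Pr[i\notin M]\le2\delta^je^{(4j+22)\gamma}\lambda^2\le3\delta\lambda^2 .$$

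**Step 4: combining the bounds.** Every element of $M$ has $q_j\ge\lambda_-$, so
$$\sum_{j\in M}q_j^2\ge\lambda_-^2|M|+\sum_{i\le k,\ i\in M}(q_i^2-\lambda_+^2)^+ .$$
Take expectations and use (7) and (8), together with $s\le k$ and $K\le3k$:
$$
\begin{aligned}
\mathbb E\sum_{j\in M}q_j^2-\sum_{i\le k}q_i^2
&\ge\lambda^2\big[e^{-22\gamma}(k+s)-\delta K-e^{22\gamma}k-3\delta k\big]\\
&\ge\lambda^2\big[s-44\gamma k-25\gamma k-12\gamma k\big].
\end{aligned}
$$
This is nonnegative because $s\ge100\gamma k$. Thus (6) holds, and the theorem follows. ∎

## B Analysis of randomized admission

We prove Theorem 5.1. Let $\kappa=2k$, so that there are $m=12\kappa$ slots. The elements $1,\dots,\kappa$ form the *head*, and all others form the *tail*. Put $T=\sum_{j>\kappa}f_j$ and $g=f_{\kappa+1}$. If $T=0$, all estimates are exact. Otherwise,
$$1\le g\le\Delta,\qquad T\le\sum_{j>\kappa}f_j^2\le\kappa\Delta^2. \tag{9}$$
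An *increment* is a hit or an admission. The minimum counter $c$ never decreases, and we write $c_{\rm end}$ for its final value. A state is *wide* if at least $6\kappa$ slots have counter equal to $c$.

**Proof intuition.** A heavy element that enters a wide state is likely to stay forever. Many slots must advance before it can be evicted, and meanwhile it collects hits. Early in the stream, tail elements rarely score hits, so the slots advance together and wide states are common. A heavy element is likely to meet one after losing only a few copies.

We repeatedly use the following comparison. Given the past, the next element is $j$ with probability proportional to its number of remaining copies. Suppose that, up to a stopping time, one kind of event is at every step at most $\beta$ times as likely as a second, disjoint kind. Then the subsequence of these events is dominated by independent trials with odds $\beta:1$. In particular, the numbers of events of the first kind between events of the second kind are dominated by independent geometric variables with mean $\beta$.

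### B.1 The minimum counter

**Lemma B.1.** *For each value $v$, each element causes at most one increment to $v$.*

*Proof.* The counter values produced by an element strictly increase. This is clear while it is tracked. If it is evicted with counter $v$, then $c\ge v$ from then on, so its next admission produces at least $v+1$. ∎

**Lemma B.2.** *For $y\ge8\Delta$, we have $\Pr[c_{\rm end}\ge y]\le\Delta^2/y^2$.*

*Proof.* The interval $[y/2+g,y]$ contains at least $y/4$ integers. If $c_{\rm end}\ge y$, every slot passes through each of them. By Lemma B.1, at least $11\kappa y/4$ of these increments are caused by tail elements.

A tail element can cause such an increment only after being admitted with $c\ge y/2$. For element $j$, this has probability at most $2f_j/y$, and $j$ causes at most $f_j$ increments. By (9), the expected number of these increments is at most $2\kappa\Delta^2/y$. Apply Markov's inequality. ∎

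Now fix $i$ and write $F=f_i$. Let $W$ be $F$ minus the net estimate of $i$, plus its inherited value if it is tracked at the end. Both estimates have error at most $W$, and $W\le F+c_{\rm end}$. We must show that $\mathbb EW=O(\Delta^2/F)$.

Lemma B.2 gives $\mathbb Ec_{\rm end}=O(\Delta)$, which settles the case $F\le64\Delta$. Assume $F>64\Delta$, so that $i$ is in the head. Let $\mathcal G$ be the event $c_{\rm end}<F/8$. Integrating Lemma B.2 gives
$$\mathbb E[W\mathbf 1_{\mathcal G^c}]=O(\Delta^2/F). \tag{10}$$
On $\mathcal G$ we have $W\le2F$. Finally, set
$$\mu=\frac{T}{\kappa F}\le\frac{\Delta^2}F .$$

### B.2 Capturing a heavy element

Call $i$ *fresh* while at most $F/2$ of its copies have arrived.

**Lemma B.3.** *Condition on the history up to an increment by $i$ that is made in a wide state with minimum $c_0$, and is preceded by at most $F/8$ copies of $i$. The probability that $\mathcal G$ holds and $i$ is later evicted is*
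$$O\Big(\big(\mu/(c_0+1)+\Delta/F\big)^5\Big).$$

*Proof.* If $i$ stays until it is no longer fresh, its counter exceeds $F/8$, and on $\mathcal G$ it stays forever. So consider an eviction while $i$ is fresh, after exactly $h$ further hits.

At that moment $c\ge c_0+h+1$. At least $6\kappa-1$ other slots started at $c_0$, and each has passed through $c_0+1,\dots,c_0+h+1$. By Lemma B.1, the other $\kappa-1$ head elements leave at least $5\kappa(h+1)$ of these increments to the tail.

While $i$ is tracked and fresh, the odds of a tail increment against a hit on $i$ are at most
$$\beta=\frac{T/(c_0+1)+mg}{F/2}\le\kappa\Big(\frac{2\mu}{c_0+1}+\frac{24\Delta}F\Big).$$
Let $S_h$ be the partial sums of independent geometric variables with mean $\beta$. It suffices to bound the probability that $S_h\ge5\kappa h$ for some $h\ge1$.

For $y=1+1/(2\beta)$, the process $y^{S_h}2^{-h}$ is a martingale with mean one. If $y^{5\kappa}\ge2$, the event forces it to reach $y^{5\kappa}/2$. So the probability is at most $2y^{-5\kappa}$, a bound that holds trivially if $y^{5\kappa}<2$. Bernoulli's inequality gives $2y^{-5\kappa}\le2(2\beta/\kappa)^5$. ∎

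**Lemma B.4.** *We have $\Pr[\mathcal G,\ W>0]=O\big((\mu+\Delta/F)^5\big)$.*

*Proof.* The probability that $5\kappa$ tail occurrences precede the first copy of $i$ is at most $(1+F/T)^{-5\kappa}\le\mu^5$. Otherwise, that copy finds at least $6\kappa$ empty slots and is admitted with inherited value zero. If it is never evicted, then $W=0$. Apply Lemma B.3. ∎

**Lemma B.5.** *Let $a^*=\lfloor T/(10^4\kappa\Delta)\rfloor$ and $y_a=800a^2/\mu+2a$. For every integer $1\le a\le a^*$,*
$$\Pr[\mathcal G,\ W>y_a]=O\big(((1+\mu)/a)^5\big).$$

*Proof.* Put $X=200\kappa a^2$. By (9), we have $X\le T/32$ and $mg\le12T/(10^4a)$. Let the *window* be the prefix of the stream that ends when $c$ reaches $2a$ or the $X$-th tail occurrence arrives.

The window contains at most $2am=24\kappa a$ admissions. Throughout it, the untracked tail elements have at least $T-X-mg\ge T/2$ remaining copies. Hence each tail occurrence in the window is an admission with conditional probability at least $1/(4a)$. The odds of a tail hit against a tail admission are at most $4amg/T<1/200$.

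Each of the following four statements fails with probability $e^{-\Omega(a/(1+\mu))}$.

1. *The window ends with $c=2a$.* Otherwise, $X$ trials with success probability at least $1/(4a)$ yield at most $24\kappa a$ admissions, against a mean of at least $50\kappa a$.

2. *The window contains at most $\kappa a$ tail hits.* Otherwise, more than $\kappa a$ of its first $26\kappa a$ tail increments are hits, against a mean of at most $0.13\kappa a$.

3. *The window contains at most $4XF/T=800a^2/\mu\le F/8$ copies of $i$.* Their number is dominated by a sum of $X$ independent geometric variables with mean $2F/T$. This sum exceeds twice its mean with probability $\exp(-\Omega(X\min\{1,F/T\}))$, and $X\min\{1,F/T\}\ge a/(1+\mu)$.

4. *Among the steps taken in wide states with $a\le c<2a$ and $i$ fresh, fewer than $4\kappa a$ tail admissions occur before the first increment by $i$ (or in total, if there is none).* In these steps, the odds of a tail admission against an increment by $i$ are at most $2T/F$, whether or not $i$ is tracked. The failure probability is at most
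$$(1+F/(2T))^{-4\kappa a}\le(1+1/\mu)^{-2a}\le e^{-2a/(1+\mu)}.$$

Assume that all four statements hold, and fix $v$ with $a\le v<2a$. All $12\kappa$ slots advance from $v$ to $v+1$ within the window. Suppose that $h_v$ of these increments are tail hits. By Lemma B.1, at least $11\kappa-h_v$ are tail admissions, and these occur while $c=v$. All but the last $6\kappa$ of them occur in a wide state, since the slots of the later ones still have counter $v$.

Summing over $v$ and using statement 2, we find at least $5\kappa a-\kappa a=4\kappa a$ tail admissions in wide states with $a\le c<2a$. By statements 3 and 4, element $i$ makes an increment in such a state, preceded by at most $800a^2/\mu\le F/8$ of its copies. If it is never evicted after the first such increment, then $W\le y_a$.

Apply Lemma B.3 to that increment. We have $c_0\ge a$ and $\Delta/F=\mu\kappa\Delta/T\le\mu/a$, so the probability of $\mathcal G$ and a later eviction is $O((\mu/a)^5)$. Adding the four failure probabilities proves the lemma. ∎

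### B.3 Proof of Theorem 5.1

**Case 1: $a^*=0$.** Then $\mu=O(\Delta/F)$, and Lemma B.4 gives
$$\mathbb E[W\mathbf 1_{\mathcal G}]\le2F\cdot O\big((\Delta/F)^5\big)=O(\Delta^2/F).$$

**Case 2: $a^*\ge1$.** Then $\Delta/F\le\mu$ and $a^*=\Theta(\mu F/\Delta)$. Write $p_a=\Pr[\mathcal G,\ W>y_a]$. We have $y_{a+1}^2-y_a^2=O(a^3/\mu^2+a)$. Using $p_a\le1$, Lemma B.5, and $\min\{1,x^5\}\le x^4$ for the last term,
$$
\mathbb E[W^2\mathbf 1_{\mathcal G}]\le y_1^2+\sum_{a<a^*}(y_{a+1}^2-y_a^2)p_a+4F^2p_{a^*}
=O\Big(\frac{(1+\mu)^4}{\mu^2}+\frac{(1+\mu)^4\Delta^4}{\mu^4F^2}\Big).
$$
By Lemma B.4,
$$\Pr[\mathcal G,\ W>0]=O(\min\{1,\mu^5\})=O\big(\mu^4/(1+\mu)^4\big).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E[W\mathbf 1_{\mathcal G}]=O(\mu+\Delta^2/F)=O(\Delta^2/F).$$

In both cases, adding (10) completes the proof. ∎

## C Proofs of the lower bounds

**Proof of Theorem 6.1.** We use a birthday argument at the detection threshold of [8]. Take an integer $F\ge\max\{k,\sqrt{8m}\}$ and let $N=8mF^2$. The stream has $k$ elements of frequency $F$ and $N-kF$ elements of frequency one. Thus $\mathrm{TA}_k=(N-kF)/N\le1$.

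Fix a heavy element $i$, the algorithm's random choices, and the positions of the other heavy elements. Consider a modified stream in which the remaining $N'\ge N/2$ positions all hold distinct elements. Identify each stored key with the position from which it was copied. The run on the modified stream is then determined. It compares at most $mN$ pairs of positions, and ends with at most $m$ stored positions.

In the real stream, the positions of $i$ form a uniformly random $F$-subset of these $N'$ positions. The two runs agree unless some compared pair lies in this subset. Hence $i$ is stored at the end with probability at most
$$mN(F/N')^2+mF/N'\le\tfrac12+\tfrac1{4F}\le\tfrac34 .$$
All but at most $m$ of the elements of frequency one also receive estimate zero. Therefore
$$\mathbb E[\mathrm{Err}]\ge\mathrm{TA}_k+\frac{kF^2/4-m}N\ge\mathrm{TA}_k+\frac k{64m}.\qquad∎$$

**Proof of Proposition 6.2.** In the Index problem, Alice holds $S\subseteq[n]$, and Bob holds $j$ and must decide whether $j\in S$. Every one-way protocol with success probability $2/3$ uses $\Omega(n)$ bits [17].

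Let $D=\lceil100(b+1)\rceil$. Alice feeds the algorithm $D$ copies of each element of $S$ and sends its state. Bob appends $Q=\lceil anD^2\rceil$ copies of $j$. Then $q_j\ge1/2$ and $a\,\mathrm{TA}_1\le1$, so
$$\mathbb E|\hat f_j-f_j|\le2(b+1)\le D/50 .$$
By Markov's inequality, Bob distinguishes $f_j=Q$ from $f_j=Q+D$ with probability at least $24/25$. ∎
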